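# On the number of observations needed to date a bubble

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this study, we ask how much of the sample is needed to date the bubble in the four-regime model of Kurozumi and Skrobotov (2023a), whose explosive and collapsing roots are $1+c_a/T^a$ and $1-c_b/T^b$. We take $a\neq b$ and regimes of length proportional to $T$. The statistician chooses the dates at which the series is observed and must match the accuracy that least squares obtains from all $T$ observations. If $a<b$, a fixed grid of bounded size gives the collapse and recovery dates exactly. If $a>b$, the collapse date takes $(a-b)\log_2T+O(1)$ observations and the recovery date takes order $\log T$. The emergence date takes $2\log_2\log T+O(1)$ observations if $a\ge1/2$, and a bounded number otherwise. We also derive the optimal rates when the dates are chosen in a fixed number of rounds. The upper bounds allow serial correlation and nonstationary volatility. The lower bounds hold for Gaussian shocks with all other parameters known. In that setting, the threshold for the recovery date is asymptotically $\kappa(1-b)\log_2T$ for a universal constant $\kappa\in(0,1)$.

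## 1 Introduction

Dating explosive episodes has been an active topic in econometrics since the recursive tests of Phillips, Wu and Yu (2011) and Phillips, Shi and Yu (2015). Harvey, Leybourne and Sollis (2017) proposed least squares dating. Its convergence rates were derived by Pang, Chong, Zhang and Liang (2018) for two regimes and by Pang, Du and Chong (2021) for three.

Kurozumi and Skrobotov (2023a; KS hereinafter) added a fourth regime, in which the market has recovered, and estimated the three dates one at a time with $O(T)$ operations. With i.i.d. shocks, their collapse date estimator equals the true date with probability tending to one. The same is true of the emergence date if $a<1/2$ and of the recovery date if $a<b$. The errors are $O_p(T^{2a-1})$ for the emergence date if $a\ge1/2$, and $O_p(T^b)$ for the recovery date if $a>b$. Later work treats volatility weighting (Kurozumi and Skrobotov, 2023b), abrupt collapse (Kejriwal, Nguyen and Perron, 2025) and confidence sets (Kurozumi and Skrobotov, 2025). All of these methods use every observation. Otero, Panagiotidis and Papapanagiotou (2021) found by simulation that a lower data frequency reduces the power of bubble tests. We know of no corresponding theory for the dates.

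In this study, we determine how far the data requirement can be reduced. The question arises when a series is recorded infrequently, or when each price must be retrieved at a cost. The statistician may read $N$ values of the series, chosen either in a fixed number $K$ of rounds or sequentially. The table gives the $N$ that is necessary and sufficient for the full-sample accuracy.

| Date | Case | Accuracy | $K$ rounds (order) | Sequential |
|---|---|---|---|---|
| Collapse, recovery | $a<b$ | exact | $1$ | $O(1)$ |
| Collapse | $a>b$ | exact | $T^{(a-b)/K}$ | $(a-b)\log_2T+O(1)$ |
| Emergence | $a>1/2$ | $T^{2a-1}$ | $T^{2(1-a)/(2^K-1)}$ | $2\log_2\log T+O(1)$ |
| Recovery | $a>b$ | $T^b$ | $T^{(1-b)/K}$ | $(\kappa+o(1))(1-b)\log_2T$ |

Necessity, and the sufficiency of the constant $\kappa$, are proved for Gaussian shocks with the other parameters known. The remaining upper bounds hold for heteroskedastic linear processes with unknown parameters. The full-sample results rank the collapse date as the easiest to estimate. Yet when $a>b$, it requires exponentially more sequential observations than the emergence date.

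Our methods have several precedents.

- Lan, Banerjee and Michailidis (2009) locate a jump in a regression function by sampling on successively finer grids, and we use the same device.
- Kovács et al. (2020) locate a mean shift with $O(\log T)$ evaluations of a criterion, each of which depends on a whole segment of data.
- The repeated square root behind our $\log\log T$ term is that of interpolation search (Yao and Yao, 1976). The closest result we know is by Lecomte, Ódor and Thiran (2020), who obtain the order $\log\log n$ for locating the source of a noisy diffusion on a path with $n$ nodes.
- Our lower bounds use decision-tree counting and the idea, familiar from Nemirovski (1994), that one round of queries uncovers only one layer of a hidden structure.

None of these papers treats autoregressive regimes, and the thresholds in the table do not follow from them.

Section 2 sets out the model and the sampling schemes. Section 3 deals with a fixed number of rounds and Section 4 with sequential sampling. Section 5 concludes, and the proofs are in the appendix.

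## 2 Model and Assumptions

The model of KS is

$$
y_t=\begin{cases}
c_0T^{-\eta_0}+y_{t-1}+\varepsilon_t, & 1\le t\le k_e,\\
\phi_ay_{t-1}+\varepsilon_t, & k_e<t\le k_c,\\
\phi_by_{t-1}+\varepsilon_t, & k_c<t\le k_r,\\
c_1T^{-\eta_1}+y_{t-1}+\varepsilon_t, & k_r<t\le T.
\end{cases}\tag{1}
$$

Here $\phi_a=1+c_a/T^a$ and $\phi_b=1-c_b/T^b$, with $c_a,c_b>0$, $a,b\in(0,1)$ and $a\ne b$. Further, $c_0,c_1\ge0$, $\eta_0,\eta_1>1/2$, and $y_0=o_p(T^{1/2})$ is independent of the shocks. We write

$$
\alpha:=\log\phi_a,\qquad \beta:=-\log\phi_b,\qquad \nu:=1/(\alpha^2T)\asymp T^{2a-1}.
$$

**Assumption 1.** Each regime lasts at least $\tau T$ periods, where $\tau\in(0,1/4)$ is known.

**Assumption 2.** $\varepsilon_t=\sum_{i\ge0}\psi_i\sigma_{t-i}e_{t-i}$, where $\{e_t\}$ is i.i.d.$(0,1)$, $\sum|\psi_i|<\infty$ and $\psi:=\sum\psi_i\ne0$. The $\sigma_t$ are nonrandom and bounded away from zero and infinity.

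Assumption 2 covers both the heteroskedastic and the serially correlated shocks of KS. For the lower bounds, we give the statistician more information.

**Assumption 3.** $\{\varepsilon_t\}$ is i.i.d. $N(0,1)$, $y_0=c_0=c_1=0$, and every parameter except the date being estimated is known.

A *procedure* works in rounds. In each round it chooses a set of dates, using the values seen earlier and possibly an independent randomization, and reads $y_t$ at those dates. It reads at most $N=N_T$ values in all and reports an integer $\hat k$. A *sequential* procedure reads one value per round.

Let $k$ be the date being estimated and $P_k$ the law of the series. Given the other two dates, let $\mathcal K$ be the set of values of $k$ allowed by Assumption 1. We suppose that $|\mathcal K|\ge\gamma T$ for some $\gamma>0$. For a given class of procedures, we use three terms.

- Dating is *exact* if some procedure has $\min_{k\in\mathcal K}P_k(\hat k=k)\to1$.
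- The accuracy $d_T$ is *attainable* if, for every $\epsilon>0$, some procedure and some $C$ satisfy $\limsup_T\max_{k\in\mathcal K}P_k(|\hat k-k|>Cd_T)\le\epsilon$.
- The accuracy $d_T$ is a *lower bound* if, for every $\epsilon>0$, there is $c>0$ such that every procedure satisfies $\limsup_T\min_{k\in\mathcal K}P_k(|\hat k-k|\le cd_T)\le\epsilon$.

The procedures that we construct under Assumption 2 use only $T,\tau,N,K$ and a tuning constant $M$, which is taken large when $\epsilon$ is small.

## 3 Estimation of Break Dates in a Fixed Number of Rounds

In this section $K$ is fixed and $N\ge20K/\tau$. Let $h_0$ be the power of two in $(\tau T/20,\tau T/10]$. Its multiples in $[1,T]$ form the *pilot grid*, which has at most $20/\tau$ dates. Let $n$ be the largest power of two not exceeding $\tau N/(20K)$, and put $H_j:=\max(1,h_0n^{-j})$. The first round reads all multiples of $H_1$, and each later round will read at most $9n$ dates. Thus no round uses more than $N/K$ observations.

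Put $\ell_t:=\log\max(|y_t|,1)$, and let $g(t)$ be the sum of the logarithms of the autoregressive coefficients up to time $t$. The function $g$ is piecewise linear with slopes $0,\alpha,-\beta,0$. Call a date *high* if $\ell_t\ge12\log T$. At high dates, $\ell_t-g(t)$ is almost constant (Lemma 2).

Let $p$ be the first high pilot date. Let $f_a$ be the line through $(p,\ell_p)$ and $(p+h_0,\ell_{p+h_0})$, and let $\hat\alpha$ be its slope. Call a date $t\ge p$ *late* if $\ell_t<f_a(t)-T^{-2}$.

We begin with the collapse date. Let $q_H$ be the first late multiple of $H$. Round $j\ge2$ finds $q_{H_j}$ by reading the multiples of $H_j$ within $H_{j-1}$ of $q_{H_{j-1}}$. Finally, put $H=H_K$. If $q_H$ and $q_H+H$ are both high, draw the line $f_b$ through the corresponding points $(t,\ell_t)$ and report the integer nearest to its intersection with $f_a$. Otherwise report $q_H$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and consider $k_c$.*

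*(i) If $a<b$, the pilot grid alone gives exact dating.*

*(ii) If $a>b$, the accuracy $T/N^K$ is attainable, and there is a constant $C$ such that dating is exact when $N^K\ge CT^{a-b}$.*

*(iii) If $a>b$, $N^K=o(T^{a-b})$ and Assumption 3 holds, then $T/N^K$ is a lower bound.*

The intuition is that two points on each side of the peak determine it. When $a>b$, however, the bubble deflates to the level of the noise within $O(T^{1-a+b})$ periods. Until this short window is hit, an observation reveals only which side of the peak it lies on. As $N^K$ crosses the order $T^{a-b}$, the optimal error therefore drops from more than $T^{1-a+b}$ to zero.

We next consider the emergence date. Put $z_t:=\ell_t/\hat\alpha$, so that $z_t-z_{k_e}$ is approximately $(t-k_e)^+$. For $s\le k_e\le u$, this suggests the estimator

$$
\tilde k(s,u):=u-(z_u-z_s).\tag{2}
$$

Let $\hat\nu$ be the smallest integer power of two that is at least $2/(\hat\alpha^2T)$. In round $j$, let $\hat t$ minimize $z_t-t/2$ over the multiples of a spacing $h_j$ in a search interval, and put

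$$
\tilde k_j:=\tilde k(\hat t-2h_j,\hat t+2h_j),\qquad d_j:=3M\max\{\hat\nu,(\hat\nu h_j)^{1/2}\}.
$$

In the first round, $h_1=H_1$ and the interval is $[p-2h_0,p]$. Afterwards, $h_j=\lceil d_{j-1}/n\rceil$ and the interval has center $\tilde k_{j-1}$ and radius $d_{j-1}+h_j$. Two further multiples of $h_j$ are read at each end. We report the integer nearest to $\tilde k_K$.

**Theorem 2.** *Let Assumptions 1 and 2 hold, consider $k_e$, and put*

$$
d_e:=\max\left\{\nu,\ (\nu/N)^{1-2^{-K}}\,T^{2^{-K}}\right\}.
$$

*(i) The accuracy $d_e$ is attainable, and dating is exact if $d_e\to0$.*

*(ii) If $d_e\to\infty$ and Assumption 3 holds, then $d_e$ is a lower bound.*

The noise in $z_t$ behaves like a random walk whose variance per period is of order $\nu$. A grid with spacing $h>\nu$ therefore locates $k_e$ to within $(\nu h)^{1/2}$, which is less than the spacing. Each round takes one more square root.

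Finally, we consider the recovery date. With probability tending to one, the last pilot date is high if and only if $a<b$. If it is high, we compute $f_b$ with $H=h_0$ and report the integer nearest to the point where $f_b$ equals the last pilot value of $\ell_t$.

Otherwise, put $t_0:=q_{h_0}+h_0$ and $\hat\rho:=1+y_{t_0}^2$. Say that $t$ is *flagged at level $H$* if $|y_t|>(\hat\rho H)^{1/4}$. Let $t_{h_0}$ be the first pilot date $t\ge t_0$ flagged at level $h_0$. Given $t_{2H}$, define

$$
t_H:=\text{the first of } t_{2H}-3H,\ t_{2H}-2H,\ t_{2H}-H \text{ that is flagged at level } H,\tag{3}
$$

with $t_H:=t_{2H}$ if none is flagged. We report $t_H$ for the smallest power of two $H\ge\max(H_K,M^3\hat\rho)$. To carry this out in $K$ rounds, round $j\ge2$ reads the multiples of $H_j$ in $[t_{H_{j-1}}-3H_{j-1},t_{H_{j-1}}]$. These include every date that (3) can require down to level $H_j$.

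**Theorem 3.** *Let Assumptions 1 and 2 hold, and consider $k_r$.*

*(i) If $a<b$, the pilot grid alone gives exact dating.*

*(ii) If $a>b$, the accuracy $\max(T^b,T/N^K)$ is attainable. Under Assumption 3, it is also a lower bound.*

**Remark 1.** For $K=1$ and $N\le T$, our procedures use equally spaced data with spacing $h\asymp T/N$, while the lower bounds cover every fixed choice of $N$ dates. The theorems thus give the effect of the sampling frequency.

- The emergence date has accuracy $\max\{\nu,(\nu h)^{1/2}\}$, and dating is exact if $h=o(T^{1-2a})$.
- If $a<b$, the collapse and recovery dates can be found to the exact period, although they generally fall between observations.
- If $a>b$, collapse dating is exact when $h/T^{1-a+b}\to0$, and the error has order $h$ when this ratio diverges. The recovery date has accuracy $\max(T^b,h)$.

## 4 Sequential Case

We now remove the limit on the number of rounds. The result for the recovery date involves the problem of finding where a Brownian motion starts.

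Let $\theta$ be uniform on $(0,1)$, let $W$ be an independent standard Brownian motion, and put $X(t):=W((t-\theta)^+)$. The values $X(0)$ and $X(1)$ are given. A *rule* reads $X$ one point at a time on some finite dyadic grid, until it has seen both ends of the dyadic interval of length $2^{-m}$ that contains $\theta$. Let $\mathcal N_m$ be the infimum of the expected number of readings, and define

$$
\kappa:=\inf_{m\ge1}\mathcal N_m/m.\tag{4}
$$

Bisection uses exactly $m$ readings.

**Theorem 4.** *Let Assumptions 1 and 2 hold, and consider sequential procedures.*

*(i) Let $a>b$. Exact dating of $k_c$ is possible with $N=(a-b)\log_2T+O(1)$. Under Assumption 3, if $N-(a-b)\log_2T\to-\infty$, every procedure has $\min_kP_k(|\hat k-k|\le T^{1-a+b})\to0$.*

*(ii) If $a<1/2$, exact dating of $k_e$ is possible with $N=O(1)$. If $a\ge1/2$, the accuracy $\nu$ is attainable with $N=2\log_2\log T+O(1)$. Under Assumption 3, if $a\ge1/2$ and $N-2\log_2\log T\to-\infty$, every procedure has $\min_kP_k(|\hat k-k|\le C\nu)\to0$ for every $C$.*

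*(iii) Let $a>b$. The accuracy $T^b$ is attainable for $k_r$ with $N=3(1-b)\log_2T+O(1)$. Under Assumption 3, with $N\sim\kappa'(1-b)\log_2T$, it is attainable if $\kappa'>\kappa$ and is not attainable if $\kappa'<\kappa$. Moreover, $0<\kappa<1$.*

The factor 2 in (ii) is absent from interpolation search, where the value being sought is known. Here both the pre-bubble level and the position of the rising line are uncertain. A new observation on one side of $k_e$ leaves the noise from the other side in place, so each square root costs two observations.

Parts (i) and (iii) show that bisection is optimal for the collapse date but not for the recovery date. The size of an observation taken after the recovery carries information about how long the random walk has been running. This information reduces the required number of observations, but only by a constant factor.

## 5 Concluding Remarks

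We have determined how many observations are needed to match the full-sample accuracy of the KS estimators. Under sequential sampling, the answer is bounded, doubly logarithmic or logarithmic in $T$, according to the date and the speeds of explosion and collapse.

The results are asymptotic, and thresholds such as $12\log T$ were chosen to simplify the proofs. Exact dating from a bounded grid relies on the roots being constant within regimes, and so it also shows how much information that assumption supplies. We have not evaluated $\kappa$ numerically. Nor have we treated the case $a=b$, time-averaged data, or the lower bound in Theorem 2 when $d_e\asymp1$.

# Appendix

Appendix A proves the theorems from the lemmas in Appendix B. The constants $c,C>0$ may change from line to line and do not depend on $T$ or on the break dates. We take $T$ large, so that in particular $\alpha,\beta\ge1/T$.

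*Notation for the upper bounds.* Let $\tilde\varepsilon_t$ be $\varepsilon_t$ plus the drift in (1). For $t\le k_c$, put

$$
x_t:=e^{-g(t)}y_t,\qquad \xi_t:=z_t-z_{k_e}-(t-k_e)^+.
$$

Put $Y:=x_{k_c}$ and $R_t:=y_t-Ye^{g(t)}$, and define the event

$$
\Omega:=\Big\{\textstyle\sum_{t=1}^T|\tilde\varepsilon_t|\le T^2,\ 1\le|Y|\le T^2\Big\}.
$$

*Notation for the lower bounds.* Let $[x]_2$ be the largest integer power of two not exceeding $x$, and put $D_0:=[|\mathcal K|]_2$. We draw $k$ uniformly from the first $D_0$ elements of $\mathcal K$ and bound the resulting average probability $P$.

For a power of two $L\in[1,D_0]$, cut the integers into blocks of length $L$, one of which starts at $\min\mathcal K$. Let $B(L)$ be the block containing $k$, and let $I(L)$ be its union with the two adjacent blocks. The windows $I(L)$ are nested, and $I(L)$ contains all dates within $L$ of $k$.

A procedure *names* a date if it reads or reports it. To *hide* a set $J$ is to run the procedure with $y_t$ replaced by zero on $J$. Hiding leaves the procedure's choices unchanged up to and including the first round in which it names a date in $J$.

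## A. Proofs of Theorems

**Proof of Theorem 1.** (i), (ii) We work on $\Omega$ and use Lemma 2. The date $q_H$ is the first multiple of $H$ after $k_c$. Hence $|q_H-k_c|\le H$, and $q_H$ and $q_H+H$ lie in the third regime.

If both dates are high, then $f_a$ and $f_b$ are within $6T^{-6}$ of two lines with slopes $\alpha$ and $-\beta$ that cross at $k_c$. Their intersection is $k_c+O(T^{-5})$, so rounding gives $k_c$. Both dates are high whenever

$$
H\le\tau\alpha T/(4\beta)\asymp T^{1-a+b},\tag{A.1}
$$

because $g\ge\tau\alpha T/2$ at both. If $a<b$, then $H=h_0$ satisfies (A.1). If $a>b$, the claims follow from $H_K\le\max(1,CT/N^K)$, since $H=1$ satisfies (A.1).

(iii) Run the procedure on the series $y^*$ of Lemma 6(i), and condition on $Z^-$, $Z^+$ and the randomization. The outcome of a round then depends only on the position of $k$ among the dates read, so it takes at most $N+1$ values. The number of dates that are named for at least one value of $k$ is therefore at most

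$$
\sum_{j=0}^{K-1}N(N+1)^j+(N+1)^K\le\Gamma:=2(N+1)^K.
$$

Let $w$ be as in Lemma 6(i), and let $d\ge w$. Whether a date within $d$ of $k$ is ever named depends only on the randomization and on $\{y_t:|t-k|>w\}$. Lemma 6(i) thus gives

$$
P(|\hat k-k|\le d)\le\Gamma(2d+1)/D_0+o(1).\tag{A.2}
$$

Take $d=cT/N^K$ with $c$ small. This eventually exceeds $w$, because $N^K=o(T^{a-b})$. ∎

**Proof of Theorem 2.** (i) On $\Omega$ we have $\nu\le\hat\nu\le5\nu$, so $\hat\nu$ takes at most three values. The spacings $h_j$ therefore belong to a nonrandom set of at most $3K$ numbers. By induction, $d_j=O(T^a)$ and $h_j\le h_0$. For large $M$, we may thus assume the event in Lemma 3(i), and the event in Lemma 3(ii) for each of these spacings.

We show by induction that $|\tilde k_j-k_e|\le d_j$. Write $h=h_j$ and $D=\max(h,M\nu)$. The search interval contains a multiple of $h$ within $h$ of $k_e$. This follows from Lemma 2 if $j=1$, and from the induction hypothesis otherwise. All dates used lie in $[1,k_c]$.

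Up to a constant, $z_t-t/2$ equals $|t-k_e|/2+\xi_t$. This is at most $5D/8$ at the multiple just mentioned, and at least $3D/4$ when $|t-k_e|\ge2D$. Hence $|\hat t-k_e|<2D$. With $s=\hat t-2h$ and $u=\hat t+2h$, definition (2) gives

$$
\tilde k(s,u)=(\text{the point of }[s,u]\text{ nearest to }k_e)+\xi_s-\xi_u.\tag{A.3}
$$

If $h\ge M\nu$, then $k_e\in[s,u]$, and the error is at most $2M(\nu h)^{1/2}$ by Lemma 3(ii). If $h<M\nu$, the error is at most $2M\nu+M\nu$ by Lemma 3(i). This completes the induction.

Put $\bar d_0:=T$ and $\bar d_j:=(\nu\bar d_{j-1}/N)^{1/2}$, so that $d_e=\max(\nu,\bar d_K)$. Since $h_1\le1+T/n$ and $h_j\le1+d_{j-1}/n$, induction gives

$$
d_j\le C\max(\nu,\nu^{1/2},\bar d_j).
$$

After rounding, the error is at most $2d_K$, and it is zero if $d_K<1/2$. The term $\nu^{1/2}$ can therefore be dropped, since it is $O(\nu)$ if $a\ge1/2$ and $o(1)$ otherwise. So $d_e$ is attainable. If $d_e\to0$, letting $M\to\infty$ slowly enough gives exact dating.

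(ii) Put $\Psi(L):=(\nu L)^{1/2}$. For a small $\delta>0$, define

$$
L_j:=[\delta D_{j-1}/N]_2,\quad D_j:=[\delta\Psi(L_j)]_2\quad(1\le j\le K),\qquad L_{K+1}:=[\delta D_K]_2.
$$

Then $D_j\asymp\bar d_j\ge\bar d_K$, with constants depending on $\delta$.

Suppose first that $\bar d_K\ge C_\delta\max(\nu,1)$ for a sufficiently large $C_\delta$. Then $L_{K+1}\ge1$ and $D_j\ge\nu$, and hence $L_j\ge D_j^2/\nu\ge D_j$.

Let $Q_j$ be the set read in round $j$, and put $Q_{K+1}:=\{\hat k\}$. Let $F_j$ be the event that $Q_i\cap I(L_i)=\emptyset$ for all $i\le j$. Since $Q_1$ is independent of $k$, we have $P(F_1^c)\le3NL_1/D_0\le3\delta$.

On $F_j$, hiding $I(L_j)$ does not change $Q_{j+1}$. Apply Lemma 4 with $J=I(L_j)$, $D=D_j$ and $L'=L_{j+1}$. By Lemma 5(i) and the triangle inequality,

$$
P(F_j\setminus F_{j+1})\le3\delta+CD_j/\Psi(L_j)\le C\delta,
$$

where $C$ does not depend on $\delta$. Consequently,

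$$
P(|\hat k-k|\le L_{K+1})\le C(K+1)\delta,\tag{A.4}
$$

and $L_{K+1}\ge c_\delta d_e$.

In the remaining case, $d_e\le C_\delta\max(\nu,1)$, so $d_e\to\infty$ forces $\nu\to\infty$. Apply Lemma 4 with $J=\emptyset$, $Q=\{\hat k\}$, $D=[\delta^2\nu]_2$ and $L'=[\delta D]_2$. By Lemma 5(iii), $P(|\hat k-k|\le L')\le C\delta$, and again $L'\ge c_\delta d_e$. ∎

**Proof of Theorem 3.** We have $g(T)\ge cT^{1-a}$ if $a<b$, and $g(T)<0$ if $a>b$. By Lemma 2, the procedure selects the correct case on $\Omega$.

(i) On $\Omega$, the last pilot value of $\ell_t$ is $\log|Y|+g(k_r)+O(T^{-7})$. Also,

$$
f_b(t)=\log|Y|+g(k_r)-\beta(t-k_r)+O(T^{-6}).
$$

These agree at $t=k_r+O(T^{-5})$, so rounding gives $k_r$.

(ii) On $\Omega$, the date $t_0$ equals a nonrandom date in $(k_c+h_0,k_c+2h_0]$. For $t\ge t_0$ we have $g(t)\le-cT^{1-b}$, and so $|y_t-R_t|\le1$. By Lemma 1,

$$
T^b/M\le\hat\rho\le MT^b
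$$

with probability at least $1-CM^{-1/2}-o(1)$.

For a power of two $H\in[M^2T^b,h_0]$, consider the multiples $t\in[t_0,T]$ of $H$ within $20H/\tau$ of $k_r$. There are boundedly many. Let $E_H$ be the event that all of them satisfy

$$
|y_t|\le(T^bH/M)^{1/4}\ \text{ if }t\le k_r,\qquad |y_t|>(MT^bH)^{1/4}\ \text{ if }t\ge k_r+H.
$$

Chebyshev's inequality and Lemma 1 give $P_k(\Omega\setminus E_H)\le C(MT^b/H)^{1/4}$. The sum over $H$ is at most $CM^{-1/4}$. We may therefore assume that, at every level used, no examined date $t\le k_r$ is flagged and every examined date $t\ge k_r+H$ is flagged.

It follows that

$$
t_H-2H<k_r<t_H\tag{A.5}
$$

holds for $H=h_0$. Suppose that it holds for $2H$. Then $t_H$ is flagged or equals $t_{2H}$, so $t_H>k_r$. Also, $t_H-H$ is unflagged or equals $t_{2H}-4H$, so $t_H-H<k_r+H$. Thus (A.5) holds at every level, and the final error is at most $\max(2H_K,4M^4T^b)$.

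For the lower bound, suppose first that $T/N^K\ge T^b$. Repeat the proof of (A.4) with $\Psi(L)=L$ and Lemma 5(ii). Now $D_j\le L_j$ holds automatically, and $L_{K+1}\asymp T/N^K\to\infty$. If $T/N^K<T^b$, repeat the last paragraph of the proof of Theorem 2 with $T^b$ in place of $\nu$. ∎

**Proof of Theorem 4(i).** Read the pilot grid. Since $q_{H/2}\in\{q_H-H/2,q_H\}$, each further observation halves $H$. Keep the last observation for $q_H+H$. Condition (A.1) is reached with $(a-b)\log_2T+O(1)$ observations.

For the converse, each reading in the proof of Theorem 1(iii) now has at most two outcomes. So (A.2) holds with $\Gamma=2^{N+1}$. Taking $d=\max(w,T^{1-a+b})$ gives the bound $C2^NT^{b-a}+o(1)$, which tends to zero. ∎

**Proof of Theorem 4(ii).** *Upper bound.* If $a<1/2$, choose $K$ with $(2^K-1)(1-2a)>1$, and take $N=\lceil20K/\tau\rceil$. Then $d_e\to0$ and Theorem 2 applies.

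Let $a\ge1/2$. Obtain $\tilde k_1$ and $d_1=O(T^a)$ from the pilot grid as in Section 3, and put $v_j:=\log(d_j/\hat\nu)$. Choose $v^*\ge16$ such that $\log(4Mv)\le\sqrt v$ for all $v\ge v^*$. While $v_j>v^*$, read $s=\lfloor\tilde k_j-d_j\rfloor$ and $u=\lceil\tilde k_j+d_j\rceil$, and set

$$
\tilde k_{j+1}:=\tilde k(s,u),\qquad d_{j+1}:=4Mv_j(\hat\nu d_j)^{1/2}.
$$

Then $v_{j+1}\le v_j/2+\sqrt{v_j}$, so $d_j$ decreases. Because $\nu$ is bounded away from zero, $d_j\ge1$ at each step if $M$ is large.

If $|\tilde k_j-k_e|\le d_j$, then $s\le k_e\le u$, and both dates are within $3d_j$ of $k_e$. Also, $\log(d_j/\nu)\le2v_j$. So (A.3) and Lemma 3(iii) give $|\tilde k_{j+1}-k_e|\le d_{j+1}$. At termination, the error before rounding is at most $5e^{v^*}\nu$.

To count the steps, note that $\sqrt{v_{j+1}}\le(\sqrt{v_j}+1)/\sqrt2$, and hence

$$
\sqrt{v_{j+1}}-3\le(\sqrt{v_j}-3)/\sqrt2.
$$

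Since $v_1\le\log T$, at most $\lceil\log_2\log T\rceil$ steps are taken. Each uses two observations.

*Lower bound.* Put $m:=\lfloor N/2\rfloor+1$. Let $\delta$ be a small power of two, and put $\delta_j:=\delta2^{j-m}$. Starting from $L_1:=[T^a]_2$, define for $1\le j\le m$

$$
D_j:=\delta_j[(\nu L_j)^{1/2}]_2,\qquad D_j':=\delta_jD_j,\qquad L_{j+1}:=\delta_jD_j'.
$$

The numbers $\lambda_j:=\log_2(L_j/\nu)$ satisfy $\lambda_j/2+3\log_2\delta_j-1\le\lambda_{j+1}\le\lambda_j/2$. Therefore

$$
\lambda_{m+1}\ge2^{-m}\lambda_1-6\log_2(1/\delta)-8.
$$

Since $\lambda_1\sim(1-a)\log_2T$, the condition on $N$ gives $\lambda_{m+1}\to\infty$. All the $\lambda_j$ are then positive, so the scales above form a decreasing sequence of positive integers.

Fix $j$, and let $t_1,t_2$ be the first two distinct dates named in $I(L_j)$, when they exist. Hiding $I(L_j)$ does not change $t_1$. Lemmas 4 and 5(i), with $(D,L')=(D_j,D_j')$, give

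$$
P(t_1\in I(D_j'))\le C\delta_j.
$$

Outside this event, $t_1$ lies to the left or to the right of $B:=B(D_j')$. It therefore avoids one of the intervals

$$
J^+:=\{t\in I(L_j):t\ge\min B\},\qquad J^-:=\{t\in I(L_j):t\le\max B\},
$$

and hiding that interval does not change $t_2$. Each of $J^\pm$ extends at least $L_j$ beyond $B$ on one side, and $L_j\le T^a$. So Lemma 5(i) applies to both with $L=L_j$. Use Lemma 4 for each of them with $(D,L')=(D_j',L_{j+1})$. Altogether,

$$
P\big(t_1\in I(L_{j+1})\text{ or }t_2\in I(L_{j+1})\big)\le C\delta_j.
$$

Suppose that none of these $m$ events occurs and that $\hat k\in I(L_{m+1})$. Then two dates have been read in each of the $m$ disjoint sets $I(L_j)\setminus I(L_{j+1})$, which contradicts $2m>N$. Hence

$$
P(|\hat k-k|\le L_{m+1})\le C\textstyle\sum_j\delta_j\le2C\delta.
$$

Since $L_{m+1}/\nu\to\infty$ and $\delta$ is arbitrary, the claim follows. ∎

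**Proof of Theorem 4(iii).** Read the pilot grid and run (3) down to the smallest $H\ge M^3\hat\rho$. On the events in the proof of Theorem 3, this takes at most $(1-b)\log_2T$ levels, with three observations each. This proves the first claim. From now on, Assumption 3 is in force.

*Step 1: $\kappa'\ge\kappa$ is necessary.* Suppose that a procedure has error at most $CT^b$ with probability at least $1-\epsilon-o(1)$, uniformly in $k$. Take $w$ from Lemma 6(ii), and put $m:=\log_2(D_0/w)\sim(1-b)\log_2T$. By Brownian scaling, place the problem of Section 4 on the interval $[\min\mathcal K,\min\mathcal K+D_0]$, with $k=\lfloor\theta\rfloor$ and target cells of length $w$.

A rule can simulate each value of the series $y^*$ in Lemma 6(ii) with at most one reading. It generates $Z^-$, and the Brownian increments beyond the right endpoint, by itself. Within the interval, it recognizes $t\le\theta$ from $X(t)=0$.

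Let the rule run the procedure on $y^*$, and also read the reported date if this lies in the interval. By Lemma 6(ii), a date within $w$ of $k$ is named with probability at least $1-\epsilon-o(1)$. In that case, one of the two seen points adjacent to $\theta$ lies within $2w$ of $\theta$. The rule next reads the at most 14 cell ends within $3w$ of these two points. If its task is still incomplete, it bisects.

Conditioning on the randomization shows that randomized rules cannot improve on $\mathcal N_m$. Hence

$$
\kappa m\le\mathcal N_m\le N+15+(\epsilon+o(1))m.
$$

Thus $\kappa'\ge\kappa-\epsilon$ for every $\epsilon>0$.

*Step 2: $\kappa'>\kappa$ is sufficient.* Fix $\delta\in(0,1-b)$. Choose $m$ and a nonrandomized rule on a grid $2^{-l}\mathbb Z$ whose expected cost is at most $(\kappa+\delta)m$. Draw $\zeta$ uniformly from $\{0,\dots,h_0-1\}$. For the analysis, let $\theta$ be independent and uniform on $[k_r,k_r+1)$.

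First suppose that the data are $W((t-\theta)^+)$. Reading $\zeta+h_0\mathbb Z$ on $[k_c+h_0,T]$ identifies the cell of length $h_0$ that contains $\theta$. The relative position $\vartheta$ of $\theta$ in this cell is uniform. Apply the rescaled rule to this cell, then to the subcell that it returns, and so on. Stop after $j^*$ stages, where $j^*$ is the largest integer with $H^*:=h_02^{-mj^*}\ge T^{b+\delta}$.

The costs of the stages are the values of one integrable function along the orbit of $(\vartheta,h_0^{-1/2}W(h_0\,\cdot))$ under the map

$$
(\vartheta,W)\mapsto\big(2^m\vartheta\bmod1,\ 2^{m/2}W(2^{-m}\,\cdot)\big).
$$

This map is a product of two mixing measure-preserving maps, so it is ergodic. The law of the starting point does not depend on $T$ or $k_r$. By the ergodic theorem, with probability tending to one the total cost is at most

$$
(\kappa+2\delta)mj^*\le(\kappa+2\delta)(1-b)\log_2T.
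$$

Next, run the same scheme on $y^*$, treating every value of modulus at most $T^{b/2}\log T$ as zero. With probability tending to one, the run is unchanged, for three reasons.

- The grids of the cells containing $\theta$ have $O(\log T)$ dates in all, and they are determined by $(\zeta,\theta)$. These dates lie on one lattice, of spacing at least $2^{-l}T^{b+\delta}$, relative to which $\theta$ is uniform. So, with probability tending to one, all are farther than $T^{b+\delta/2}$ from $\theta$.
- Given this, the probability that any of these dates to the right of $\theta$ is set to zero is $O(T^{-\delta/4}\log^2T)$.
- For $t\ge k_c+h_0$, the variables $Z_t^-$ are centered Gaussian with variance $O(T^b)$. With probability tending to one, all are set to zero.

Such a run reads no date within $w$ of $k_r$. Lemma 6(ii) therefore transfers both its cost and its correctness to the actual series.

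Finally, put $H=2H^*$ and let $t_H$ be the first multiple of $H$ at or after the right end of the last cell. Then (A.5) holds. Recursion (3) now reaches accuracy $T^b$ with at most $3\delta\log_2T+O(1)$ further observations. For small $\delta$, the total is below $N$.

*Step 3: $\kappa<1$.* Given $X(1)=x$, the density of $\theta$ is proportional to

$$
(1-\theta)^{-1/2}\exp\{-x^2/(2(1-\theta))\}.
$$

So $\pi(x):=P(\theta<1/4\mid X(1)=x)\to1$ as $|x|\to\infty$. Take $m=2$. When $\pi(x)>1/2$, read $X(1/4)$ first, at a conditional expected cost of at most $\pi(x)+3(1-\pi(x))<2$. Otherwise bisect, at cost 2. Hence $\mathcal N_2<2$.

*Step 4: $\kappa>0$.* Let $\Lambda$ be a large power of two, and put $L_j:=D_0\Lambda^{-2j}$. If $N\le c\log T$ with $c=c(\Lambda,b)$ small, then $L_{2N+1}\ge T^{(1+b)/2}$.

For $1\le j\le2N$, let $A_j$ be the event that the first date named in $I(L_j)$ lies in $I(L_{j+1})$. Hide $I(L_j)$, and apply Lemmas 4 and 5(ii) with $D=L_j/\Lambda$ and $L'=L_{j+1}$. This gives $P(A_j)\le C/\Lambda$.

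If $\hat k\in I(L_{2N+1})$, each $A_j$ that fails accounts for an observation in $I(L_j)\setminus I(L_{j+1})$. So at least $N$ of the $A_j$ occur. By Markov's inequality,

$$
P(|\hat k-k|\le T^{(1+b)/2})\le2C/\Lambda\le1/2.
$$

The accuracy $T^b$ is therefore not attainable with $c\log T$ observations. By Step 2, $\kappa>0$. ∎

## B. Lemmas

Lemmas 1–3 use Assumptions 1 and 2. Lemmas 4–6 use Assumptions 1 and 3.

**Lemma 1.** *(i) For $d\le\tau T$, we have $E\max_{|t-k_e|\le d}(x_t-x_{k_e})^2\le Cd$. Also, $\max_{t\le k_c}|x_t|=O_p(T^{1/2})$, and $ER_t^2\le CT^b$ for $k_c<t\le k_r$.*

*(ii) The bound $P_k(|S|\le\lambda)\le C(1+\lambda)m^{-1/2}$ holds for all $\lambda>0$ in each of the following cases:*

- *$S=x_t$ with $\tau T/2\le t\le k_c$, and $m=T$;*
- *$S=R_t$ with $k_c+h_0\le t\le k_r$, and $m=T^b$;*
- *$S=R_t$ with $t>k_r$, and $m=t-k_r$.*

**Proof.** Solving (1) gives $x_t=y_0+\sum_{j=1}^te^{-g(j)}\tilde\varepsilon_j$ and

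$$
R_t=-\sum_{j=t+1}^{k_c}e^{g(t)-g(j)}\tilde\varepsilon_j\quad(t\le k_c),\qquad
R_t=\sum_{j=k_c+1}^{t}e^{g(t)-g(j)}\tilde\varepsilon_j\quad(t>k_c).\tag{B.1}
$$

All weights in these sums lie in $(0,1]$.

(i) Consider the forward or backward partial sums of $w_j\varepsilon_j$, with nonrandom weights $w_j$. Apply Doob's inequality at each lag $i$, and then Minkowski's inequality. The maximum modulus of the partial sums has $L^2$ norm at most $C\sum|\psi_i|(\sum w_j^2)^{1/2}$. The drift over $d\le T$ periods is at most $C\sqrt d$. The three claims follow.

(ii) Write $S$ as $\sum w_j\varepsilon_j$ plus a term independent of the shocks, with $w_j=0$ outside the range of summation. The coefficient of $\sigma_je_j$ is $\sum_i\psi_iw_{j+i}$. Choose $\mu\in(0,1)$ and $i_0$ such that

$$
\mu\textstyle\sum_i|\psi_i|+2\sum_{i>i_0}|\psi_i|\le|\psi|/2.
$$

In each case, $w_j\in[1-\mu,1]$ on a run of at least $cm$ consecutive indices. So at least $cm-i_0$ coefficients have modulus at least $|\psi|/2$.

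We now use the Kolmogorov–Rogozin inequality (Rogozin, 1961). It states that if each of $m'$ independent variables puts mass at most $1-\pi$ on every interval of length $\lambda_0$, then their sum puts mass at most $C\lambda/(\lambda_0\sqrt{m'\pi})$ on every interval of length $\lambda\ge\lambda_0$. Because $e_t$ is nondegenerate, this applies to the terms just found, with fixed $\lambda_0,\pi>0$. Conditioning on the other terms proves the claim, which is trivial when $cm\le2i_0$. ∎

**Lemma 2.** *We have $P_k(\Omega)\to1$, and the following statements hold on $\Omega$.*

*(i) $|\ell_t-g(t)^+|\le3\log T$ for all $t$. In particular, $t$ is high if $g(t)\ge15\log T$.*

*(ii) If $t$ is high, then $|\ell_t-\log|Y|-g(t)|\le2T^{-7}$. The line through the points $(t,\ell_t)$ at two high dates of one regime is within $6T^{-6}$, throughout $[0,T]$, of the line that extends $\log|Y|+g$ from that regime.*

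*(iii) $k_e<p\le k_e+2h_0$ and $|\hat\alpha-\alpha|\le4T^{-7}$. A date $t\ge p$ is late if and only if $t>k_c$.*

**Proof.** Markov's inequality and Lemma 1 give $P_k(\Omega)\to1$. On $\Omega$, (B.1) gives $|R_t|\le T^2$. Hence $|y_t|\le2T^2e^{g(t)^+}$ for all $t$, and $|y_t|\ge e^{g(t)}/2$ when $e^{g(t)}\ge2T^2$. This proves (i).

A high date has $g(t)\ge9\log T$, so $|y_t/(Ye^{g(t)})-1|\le T^{-7}$. This proves (ii).

The claims on $p$ and $\hat\alpha$ follow because $\alpha h_0/\log T\to\infty$. For $p\le t\le k_c$, we have $g(t)\ge9\log T$, and so $\ell_t=f_a(t)+O(T^{-6})$. For $t>k_c$,

$$
\ell_t\le\log|Y|+g(k_c)+T^{-7}\le f_a(t)-\alpha+7T^{-6}.
$$

Since $\alpha\ge1/T$, this proves (iii). ∎

**Lemma 3.** *Let $\epsilon>0$. For all sufficiently large $M$, each of the following events has probability at least $1-\epsilon$ when $T$ is large.*

*(i) $|\xi_t|\le\frac18\max(|t-k_e|,M\nu)$ for all $t\le k_c$.*

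*(ii) $|\xi_t|\le M(\nu h)^{1/2}$ at all multiples $t$ of $h$ within $4h$ of $k_e$. Here $h\in[1,h_0]$ is any nonrandom integer, and $M$ does not depend on $h$.*

*(iii) $|\xi_t|\le M(\nu d)^{1/2}\log(d/\nu)$ whenever $|t-k_e|\le3d$ and $e\nu\le d\le T/\log T$.*

**Proof.** On $\Omega$, Lemma 2 gives $\max_{t\le k_c}|\xi_t|\le C\alpha^{-1}\log T=o(T)$. It also gives

$$
\xi_t=\alpha^{-1}\log|x_t/x_{k_e}|+O(T^{-4})\quad\text{when }|x_t|,|x_{k_e}|\ge1.\tag{B.2}
$$

For a small $\mu>0$, let $G$ be the part of $\Omega$ on which $|x_{k_e}|\ge2\mu\sqrt T$, and $|x_t-x_{k_e}|\le\mu\sqrt T$ for $|t-k_e|\le\mu^3T$. By Lemma 1, $P_k(G^c)\le C\mu+o(1)$. On $G$, for such $t$, (B.2) gives $|\xi_t|\le\nu^{1/2}|x_t-x_{k_e}|/\mu+T^{-3}$. Since $\xi_{k_e}=0$, it follows that for every $d>0$,

$$
E\Big[1_G\max_{|t-k_e|\le\min(d,\mu^3T)}\xi_t^2\Big]\le C_\mu\nu d.\tag{B.3}
$$

(i) Dates with $|t-k_e|>\mu^3T$ are covered by the $o(T)$ bound. For the others, apply (B.3) with $d=2^{i+1}M\nu$ and Markov's inequality with threshold $2^iM\nu/8$, for $i\ge0$. The failure probability on $G$ is at most $\sum_iC_\mu/(2^iM)$.

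(ii) If $4h\le\mu^3T$, use (B.3). Otherwise $\alpha^{-1}=(\nu T)^{1/2}\le C_\mu(\nu h)^{1/2}$. There are at most nine dates to consider, all in $[\tau T/2,k_c]$. Lemma 1 gives $\log|x_t/\sqrt T|=O_p(1)$ at each of them and at $k_e$, so (B.2) applies.

(iii) Apply (B.3) with $d=3e^{i+1}\nu$ and threshold $Mi\nu e^{i/2}$, for $i\ge1$. The failure probability on $G$ is at most $\sum_iC_\mu/(Mi)^2$.

In each case, first choose $\mu$ small and then $M$ large. ∎

**Lemma 4.** *Let $1\le L'\le D\le D_0$ be powers of two, and let $J$ be a set of dates determined by $B(D)$. Let $Q$ be a set of at most $n'$ dates, determined by $B(D)$, by $\{y_t:t\notin J\}$ and by an independent randomization. Suppose that, for any two values of $k$ in the same block of length $D$, the laws of $\{y_t:t\notin J\}$ are within $\Delta$ in total variation. Then*

$$
P(Q\cap I(L')\ne\emptyset)\le3n'L'/D+\Delta.
$$

**Proof.** Condition on $B(D)$, and generate the data under the first element of that block instead of under $k$. This changes the probability by at most $\Delta$, and it makes $Q$ independent of $k$. The date $k$ is uniform on $D$ values, and a given date belongs to $I(L')$ for at most $3L'$ of them. ∎

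The last two lemmas use the bound

$$
\mathrm{TV}\big(N(\mu,v),N(\mu',v')\big)\le|\mu-\mu'|/\sqrt v+2|v-v'|/v.\tag{B.4}
$$

It is trivial if $|v-v'|\ge v/2$, and it follows from Pinsker's inequality otherwise.

**Lemma 5.** *Let $J=\{s+1,\dots,u-1\}$, with $s$ and $u$ within $\tau T/2$ of $\mathcal K$. Let $k,k+1\in J\cap\mathcal K$ and $L\ge1$. Write $\Delta_k$ for the total variation distance between the laws of $\{y_t:t\notin J\}$ under $k$ and $k+1$.*

*(i) For the emergence date, $\Delta_k\le C(\nu L)^{-1/2}$ if either $k-s\ge L$ or $\min(u-k,T^a)\ge L$.*

*(ii) For the recovery date with $a>b$, $\Delta_k\le C/L$ if $\min(k-s,u-k)\ge L$.*

*(iii) For $k<k'$ in $\mathcal K$, $\mathrm{TV}(P_k,P_{k'})^2$ is at most $C(k'-k)/\nu$ for the emergence date, and at most $C(k'-k)/T^b$ for the recovery date with $a>b$.*

**Proof.** By the Markov property, the laws compared in (i) and (ii) differ only in the transition from $y_s$ to $y_u$. So $\Delta_k$ is the expected distance between the two transition laws.

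(i) The transition law is $N(\phi_a^{u-k}y_s,\phi_a^{2(u-k)}V_k)$, where

$$
V_k:=k-s+\sum_{j=1}^{u-k}\phi_a^{-2j}\in[cL,T].
$$

We have

$$
0\le V_{k+1}-V_k=1-\phi_a^{-2(u-k)}=(\phi_a^2-1)\sum_{j=1}^{u-k}\phi_a^{-2j}\le(\phi_a^2-1)V_k.
$$

The ratio of the two variances therefore lies in $[\phi_a^{-2},1]$. Since $E|y_s|\le\sqrt T$, (B.4) gives

$$
\Delta_k\le\alpha(T/V_k)^{1/2}+4\alpha\le5(\nu V_k)^{-1/2}.
$$

(ii) The transition law is

$$
N\Big(\phi_b^{k-s}y_s,\ u-k+\textstyle\sum_{j=0}^{k-s-1}\phi_b^{2j}\Big).\tag{B.5}
$$

Because $a>b$ and $s\ge k_c+\tau T/2$, we have $Ey_s^2\le C/\beta$. Replacing $k$ by $k+1$ changes the variance by at most 1 and the mean by at most $\beta e^{-\beta L}|y_s|$. Hence

$$
\Delta_k\le\{C(\beta L)^{1/2}e^{-\beta L}+2\}/L\le C/L.
$$

(iii) The Kullback–Leibler divergence of $P_{k'}$ from $P_k$ is $\frac12(\phi-1)^2\sum_{t=k+1}^{k'}E_{k'}y_{t-1}^2$. For the emergence date, $\phi=\phi_a$ and each expectation is at most $T$. For the recovery date, $\phi=\phi_b$ and each is at most $CT^b$. Pinsker's inequality completes the proof. ∎

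**Lemma 6.** *Let $a>b$. In each case below, put $y_t^*:=Z_t^-$ for $t\le k$ and $y_t^*:=Z_t^+$ for $t>k$, with $Z^-$ and $Z^+$ independent. Then, uniformly in $k\in\mathcal K$, the laws of $\{y_t:|t-k|>w\}$ and $\{y_t^*:|t-k|>w\}$ are within $o(1)$ in total variation.*

*(i) For the collapse date, $w=\lceil2\alpha T/\beta\rceil$. The process $Z^-$ follows (1) but never leaves the second regime. The process $Z^+$ is a stationary Gaussian autoregression with root $\phi_b$ and unit innovation variance up to $k_r$, and a random walk afterwards.*

*(ii) For the recovery date, $w=[T^b\log T]_2$. The process $Z^-$ follows (1) but never leaves the third regime, and $Z_t^+=W(t-\theta)$ for any $\theta\in[k,k+1)$.*

**Proof.** Put $u:=k+w+1$. The two series have the same law up to time $k$ and the same transitions after time $u$. It remains to compare their conditional laws at time $u$.

(i) Given the past up to time $k$, the variable $y_u$ is normal with mean $\phi_b^{w+1}y_k$. Its variance is $1-\phi_b^{2(w+1)}$ times the stationary variance. We have $\phi_b^w\le e^{-2\alpha T}$ and $E|y_k|\le\sqrt Te^{\alpha T}$. So (B.4) bounds the expected distance by $C\sqrt Te^{-\alpha T}\to0$.

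(ii) Use (B.5) with $s=k-w-1$. The mean has expected modulus $O(T^{b/2})$, and the variance is $w+O(T^b)$. On the other hand, $y_u^*\sim N(0,w+O(1))$. So (B.4) bounds the expected distance by $C(T^b/w)^{1/2}\to0$. ∎
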